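# Sample Complexity of Identifying Weakly Dissipative Controlled Quantum Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank conditions decide whether exact data identify a driven open quantum system, but not how many measurements are needed. We determine the worst-case number for weak dissipation, up to logarithmic factors in the exponent. The generators, the initial state and the single measured observable are unknown, and there is a fixed number of pulse settings. The task is to predict the response to every pulse sequence of at most $\ell$ steps, to a fixed small error. Suppose that the accessible observables span at most $n$ dimensions, and that one step contracts volume in their span by at most a factor $e^{\kappa}$. For $\kappa\le\ell^{-1/2}$, the optimal number of shots is $\exp\tilde\Theta\big(\min\{n,(\kappa\ell^2)^{1/3}\}\big)$, up to a factor polynomial in $n$ and $\ell$. Uniformly random pulses attain this bound, and the lower bound holds for all adaptive protocols. Identification at a cost polynomial in the dimension is therefore guaranteed only up to about the square root of the dissipation time $1/\kappa$. The obstruction persists under full tomography if the pulses are chosen in advance, and disappears if full tomography is combined with adaptivity. All bounds concern shots, not computation time.

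## I. Introduction

A model of a quantum device is useful when it predicts what the device will do under pulses that have not yet been tried. Such a model has to be built from finitely many measurements, often of a single observable after a single preparation. Since the number of pulse sequences grows exponentially with their duration, a small set of experiments must stand in for all the others.

With exact data, the question is one of identifiability. For open systems it has been studied through observable time traces [1] and similarity transformations [2]. Classical theory supplies sufficient input classes for bilinear and switched systems [3,4], and a zero-one law for random inputs to analytic systems [5]. Finite-sample results generally assume more access. Bounds for switched systems are available when the state is measured [6]. Recent Lindbladian-learning algorithms rely on a sufficiently rich set of preparations and measurements, or on trusted single-qubit control [7–9]. Gate set tomography calibrates itself, but it needs informationally complete fiducial sequences [10].

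Two works are closest to ours. Parvaiz *et al.* [11] write a driven open system as a bilinear system. They show that, under full tomography and a sampling condition, it is identifiable from one initial state exactly when a reachability matrix has full rank. They also observe numerically that random pulses keep the data informative under shot noise, but give no bound on the conditioning of these data. Huang, Flammia and Preskill [12] study the prediction task considered here. They prove that, for unrestricted models, its worst-case cost is exponential in the sequence length. They also prove that the cost becomes polynomial in the length once spanning sets of states and measurements have been found. Neither result says what the cost is for a weakly dissipative device when no such sets are given.

We show that the cost is governed by the dimension and by one further number,

$$\chi=\kappa\ell^2 .$$

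Here $\kappa$ bounds the logarithmic contraction of volume per step. For an $N$-level system it can be taken to be $N\Delta t\,\mathrm{Tr}\,\gamma$, where $\gamma$ is the Kossakowski matrix and $\Delta t$ the sampling interval.

For $\kappa\le1$, Result 1 bounds the number of shots needed with random pulses by a polynomial times $\exp\tilde O(\min\{n,\chi^{1/3}\})$. It assumes no controllability, observability, spectral gap or condition number. For $\kappa\le\ell^{-1/2}$, Result 2 shows that no protocol improves on this exponent by more than logarithmic factors. One might expect dissipation to be harmless as long as $\kappa\ell\ll1$, since it then barely affects the responses to be predicted. In fact the relevant threshold is $\kappa\ell^2\approx1$. Results 3 and 4 describe what changes under full tomography.

Section II introduces the models and the task. Section III proves the inequality behind the upper bound, and Section IV gives the main results. Section V analyses a driven ladder, which supplies the lower bound. Section VI presents the estimators. Two calculations for the ladder are given in the appendices.

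## II. Background

### A. Open quantum systems

We consider a finite-dimensional system with $q\ge2$ pulse settings. Under setting $c$, its state obeys $\dot\rho=\mathcal L_c\rho$, with a Gorini–Kossakowski–Sudarshan–Lindblad (GKSL) generator [13]

$$\mathcal L_c\rho=-\mathrm i[H^{(c)},\rho]+\sum_{j,k}\gamma_{jk}\Big(F_j\rho F_k-\tfrac12\{F_kF_j,\rho\}\Big).\tag{1}$$

The $F_j$ form an orthonormal basis of the traceless Hermitian $N\times N$ matrices, and $\gamma\succeq0$. The matrix $\gamma$ may also depend on $c$. The Hilbert space may include hidden memory, provided that every shot starts from the same joint state.

A pulse sequence is a word $w=c_1\cdots c_k$, of length $|w|=k$. The empty word is written $\varnothing$. One shot prepares a state $\rho_0$, applies the channels $\Phi_c=e^{\Delta t\mathcal L_c}$ in order, and returns an outcome $\pm1$ with mean

$$y(w)=\mathrm{Tr}[O\,\Phi_w\rho_0],\qquad \Phi_w=\Phi_{c_k}\cdots\Phi_{c_1},\tag{2}$$

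where $O$ is Hermitian and $\|O\|\le1$. We call $y$ the *response*.

As in [1,11], only observables dynamically coupled to $O$ matter. An *accessible space* is a real space $\mathcal A$ of Hermitian operators that contains $O$ and is invariant under every $\mathcal L_c^\dagger$. Let $\mathcal Q(n,\kappa)$ be the class of models that have an accessible space with

$$\dim\mathcal A\le n,\qquad -\Delta t\,\mathrm{tr}\big(\mathcal L_c^\dagger|_{\mathcal A}\big)\le\kappa\quad\text{for all }c.\tag{3}$$

The generator (1) has trace $-N\,\mathrm{Tr}\,\gamma$. Every $N$-level model therefore lies in $\mathcal Q(N^2,\,N\Delta t\max_c\mathrm{Tr}\,\gamma)$. Structured models can have much smaller $n$ and $\kappa$.

### B. Identification from finite data

A *protocol* performs $S$ shots and returns a predictor $\hat y$. It may use words of any length, chosen at random or on the basis of earlier outcomes. It *succeeds* if

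$$\max_{|w|\le\ell}|\hat y(w)-y(w)|\le\eta.\tag{4}$$

Let $S^*(n,\kappa,\ell,\eta)$ be the least $S\ge1$ for which some protocol succeeds with probability at least $2/3$ on every model in $\mathcal Q(n,\kappa)$.

Criterion (4) is independent of the choice of gauge. If $\hat y$ is itself the response of a GKSL model, it also controls the parameters. The estimate is then accurate in every parameter combination that the responses of length at most $\ell$, known to precision $\eta$, would determine.

Throughout, $q$ is fixed, and $C$ denotes positive constants that depend only on $q$.

## III. A Function-Space View of Driven Open Systems

### A. Responses and shifts

For a bounded real function $f$ on words, define the shifts $(T_cf)(w)=f(wc)$. They do not increase the supremum norm $\|f\|_\infty$, and

$$f(c_1\cdots c_k)=(T_{c_1}\cdots T_{c_k}f)(\varnothing).\tag{5}$$

An *$(n,\kappa)$-space* is a shift-invariant linear space $\mathcal F$ of bounded functions with $\dim\mathcal F\le n$ and $|\det T_c|_{\mathcal F}|\ge e^{-\kappa}$ for all $c$.

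The response of a model in $\mathcal Q(n,\kappa)$ lies in such a space. Indeed, the functions $w\mapsto\mathrm{Tr}[A\Phi_w\rho_0]$ with $A\in\mathcal A$ form a quotient of $\mathcal A$, on which $\Phi_c^\dagger$ induces $T_c$. All eigenvalues of $\Phi_c^\dagger$ have modulus at most one, so passing to the quotient cannot decrease the modulus of the determinant.

The same argument applies to the sum of two such spaces, which is a quotient of their direct sum. Hence the difference of two responses lies in a $(2n,2\kappa)$-space.

### B. Random pulses and the balance of volume

Fix $\tau\ge1$ and put $\lambda=e^{-1/\tau}$. Our random experiment draws the word $w$ with probability

$$\mu(w)=(1-\lambda)(\lambda/q)^{|w|}.\tag{6}$$

The settings are independent and uniform, and the length is geometric with mean at most $\tau$. We write $\|f\|_\mu^2=\sum_w\mu(w)f(w)^2$ and note that $1-\lambda\ge1/(2\tau)$.

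The first lemma says that, in this norm, shifts that nearly preserve volume are nearly orthogonal. Gram determinants are used in a related spirit in Kleiner's work on harmonic functions [14].

**Lemma 1.** Let $\mathcal F$ be an $(n,\kappa)$-space, equipped with the inner product of $L^2(\mu)$ and an orthonormal basis $(e_i)$. Put $\vartheta=n/\tau+2\kappa$. Then $\sqrt\lambda\,T_c=U_c+D_c$, with $U_c$ orthogonal and

$$(1-\lambda)\sum_ie_i(\varnothing)^2+\frac1q\sum_c\|D_c\|_F^2\le\vartheta.\tag{7}$$

*Proof.* Sorting the nonempty words by their last letter gives

$$\|f\|_\mu^2=(1-\lambda)f(\varnothing)^2+\frac\lambda q\sum_c\|T_cf\|_\mu^2.\tag{8}$$

Let $\sigma_{ci}$ be the singular values of $\sqrt\lambda\,T_c$. Summing (8) over the basis yields

$$(1-\lambda)\sum_ie_i(\varnothing)^2+\frac1q\sum_{c,i}(\sigma_{ci}^2-1)=0.$$

The determinant bound gives $-2\sum_i\ln\sigma_{ci}\le\vartheta$ for each $c$. Let $U_c$ be the orthogonal polar factor, so that $\|D_c\|_F^2=\sum_i(\sigma_{ci}-1)^2$. The claim follows from $(\sigma-1)^2\le\sigma^2-1-2\ln\sigma$. $\square$

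In particular, $f(\varnothing)^2\le2\tau\vartheta\|f\|_\mu^2$ and $\|T_c\|\le\lambda^{-1/2}(1+\sqrt{q\vartheta})$. By (5), every $f\in\mathcal F$ therefore satisfies

$$|f(w)|\le\sqrt{2\tau\vartheta}\,\exp\Big[|w|\Big(\frac1{2\tau}+\sqrt{q\vartheta}\Big)\Big]\,\|f\|_\mu.\tag{9}$$

### C. From random pulses to all pulses

For $\tau=qn\ell^2$ and $|w|\le\ell$, inequality (9) loses a factor $e^{O(\sqrt\chi)}$. This is not optimal, because it allows every step to use the whole budget (7). A bounded function whose $L^2(\mu)$ norm grows through many scales must pass through different directions at different scales, and those directions have to share the budget.

**Lemma 2.** Let $\mathcal F$ be an $(n,\kappa)$-space with $\kappa\le2$. Let $\ell\ge1$ and $0<\eta\le1$, and set

$$\tau=qn\ell^2,\qquad \Lambda=\ln(32qn\ell/\eta).$$

Suppose that $f\in\mathcal F$ satisfies $\|f\|_\infty\le1$, and that $|f(w)|>\eta$ for some word with $|w|\le\ell$. Then

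$$-\ln\|f\|_\mu<2\Lambda+\min\Big\{3n\Lambda,\ 4\big[(1+2q\kappa\ell^2)\Lambda\big]^{1/3}\Big\}.\tag{10}$$

*Proof.* We have $\Lambda\ge4$, $q\vartheta\ell^2=1+2q\kappa\ell^2$ and $q\vartheta\le5q$.

*Step 1: scales.* John's theorem [15] states that every norm on a real space of dimension at most $n$ is within a factor $\sqrt n$ of a Euclidean norm. Choose a Euclidean norm $\|\cdot\|_*$ on $\mathcal F$ with

$$\|h\|_\infty\le\|h\|_*\le\sqrt n\,\|h\|_\infty .$$

Choose a basis $(e_i)$ that is orthonormal in $L^2(\mu)$ and orthogonal for $\|\cdot\|_*$, and put $r_i=\ln\|e_i\|_*$. For each integer $j$, let $\Pi_j^-$, $\Pi_j$ and $\Pi_j^+$ be the coordinate projections onto the indices with, respectively,

$$r_i\le(j-1)\Lambda,\qquad (j-1)\Lambda<r_i\le(j+2)\Lambda,\qquad r_i>(j+2)\Lambda .$$

Let $\delta_j=\max_c\|D_c\Pi_j\|$, in the operator norm of $L^2(\mu)$. Each index belongs to exactly three of the $\Pi_j$. Lemma 1 therefore gives

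$$\sum_j\delta_j^2\le3q\vartheta,\qquad \#\{j:\delta_j>0\}\le3n.\tag{11}$$

*Step 2: a truncated trajectory.* Write $w=c_1\cdots c_K$ and start from $f_0=f$. Given $f_k\ne0$, put $s_k=-\ln\|f_k\|_\mu$ and $j_k=\lfloor s_k/\Lambda\rfloor$. For $k<K$, define

$$f_{k+1}=T_{c_{K-k}}\big(f_k-\Pi^-_{j_k}f_k\big).$$

If $f_k=0$, put $f_{k+1}=0$. The discarded part is uniformly small:

$$\|\Pi_{j_k}^-f_k\|_\infty\le e^{(j_k-1)\Lambda}\|f_k\|_\mu\le e^{-\Lambda}.$$

The shifts do not increase the supremum norm. Hence each $f_k$ is within $\ell e^{-\Lambda}\le\eta/2$, in that norm, of the corresponding untruncated shift of $f$. It follows that $\|f_k\|_\infty\le2$ for all $k$ and, by (5), that $|f_K(\varnothing)|>\eta/2$. In particular no $f_k$ vanishes. Moreover $\|f_K\|_\mu>\eta/(2\sqrt{2\tau})>e^{-\Lambda}$, so $s_K<\Lambda$.

*Step 3: the speed at each scale.* Let $j=j_k$. Since $\|f_k\|_*\le2\sqrt n$ and $\|f_k\|_\mu>e^{-(j+1)\Lambda}$,

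$$\|\Pi_j^+f_k\|_\mu\le2\sqrt n\,e^{-(j+2)\Lambda}\le2\sqrt n\,e^{-\Lambda}\|f_k\|_\mu .$$

Using $\sqrt\lambda\,T_c=U_c+D_c$ and $\|D_c\|\le\sqrt{q\vartheta}$, we obtain

$$\|f_{k+1}\|_\mu\le\lambda^{-1/2}\Big(1+\delta_j+2\sqrt{nq\vartheta}\,e^{-\Lambda}\Big)\|f_k\|_\mu .$$

The last term in the parentheses is at most $1/(2\ell)$, and $\lambda^{-1/2}\le e^{1/(2\ell)}$. Separately, (8) gives $\|T_c\|\le\sqrt{q/\lambda}\le e^{\Lambda/2}$. Thus

$$s_k-s_{k+1}\le\min\{\delta_{j_k}+1/\ell,\ \Lambda/2\}.\tag{12}$$

*Step 4: counting steps.* Let $J=\lfloor s_0/\Lambda\rfloor-1$, so that $s_0<(J+2)\Lambda$. If $J\le0$, then (10) holds. Otherwise fix $j\in\{1,\dots,J\}$, and let $t_j$ be the number of $k<K$ with $j_k=j$.

Consider the last index at which $s_k\ge(j+1)\Lambda$. By (12), the next value is at least $(j+\frac12)\Lambda$. From there until the sequence first falls below $j\Lambda$, every step has $j_k=j$, and the total decrease is at least $\Lambda/2$. Therefore $t_j(\delta_j+1/\ell)\ge\Lambda/2$. Since $t_j\le\ell$, this gives

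$$t_j\delta_j\ge\Lambda/2-1\ge\Lambda/4 .$$

In particular $\delta_j>0$, so $J\le3n$ by (11). Also $\sum_jt_j\le\ell$, and Hölder's inequality gives

$$J(\Lambda/4)^{2/3}\le\sum_{j=1}^J(t_j\delta_j)^{2/3}\le\Big(\sum_jt_j\Big)^{2/3}\Big(\sum_j\delta_j^2\Big)^{1/3}\le(3q\vartheta\ell^2)^{1/3}.$$

Hence $J\Lambda\le(48q\vartheta\ell^2\Lambda)^{1/3}$. These two bounds on $J$ prove (10). $\square$

## IV. Identification of Open Quantum Systems under Shot Noise

Let $n,\ell\ge1$ be integers and let $0<\eta\le1/5$. Write

$$\chi=\kappa\ell^2,\qquad L=\ln(n\ell/\eta).$$

### A. Main results

**Result 1 (random pulses).** If $0\le\kappa\le1$, then

$$\ln S^*\le C\Big(L+\min\big\{nL,\ (\chi L)^{1/3}\big\}\Big).\tag{13}$$

If $\chi\le1$, then $S^*\le Cn^3L/\eta^2$.

Both bounds are attained by independent words drawn from (6) with $\tau=2qn\ell^2$, each used for one shot. If the true model is known to lie in a subclass $\mathcal M\subseteq\mathcal Q(n,\kappa)$, the estimate can be taken in $\mathcal M$.

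*Proof.* Lemma 5 of Sec. VI shows that, for $0<\xi<1$, least squares with

$$S=Cn^2\xi^{-2}\ln(n\tau/\xi)$$

shots returns a model in $\mathcal M$ with $\|\hat y-y\|_\mu\le2\xi$, with probability at least $2/3$. The function $f=(\hat y-y)/2$ then lies in a $(2n,2\kappa)$-space and satisfies $\|f\|_\infty\le1$ and $\|f\|_\mu\le\xi$.

Let $R$ be the right-hand side of (10) for the parameters $(2n,2\kappa,\ell,\eta/2)$, and take $\xi=e^{-R}$. Lemma 2 gives $|f(w)|\le\eta/2$ whenever $|w|\le\ell$. Substituting $\xi$ into $S$ proves (13).

If $\chi\le1$, then for the same space $\tau\vartheta\le Cn$ and $q\vartheta\ell^2\le C$. Inequality (9) gives $|f(w)|\le C\sqrt n\,\xi$ for $|w|\le\ell$. It now suffices to take $\xi=\eta/(C\sqrt n)$. $\square$

**Result 2 (optimality).** If $0\le\kappa\le\ell^{-1/2}$, then

$$\ln S^*\ge C^{-1}\min\{n,\chi^{1/3}\}-C.\tag{14}$$

Moreover, fix $n\ge4$ and $0<a<1$, and let $\kappa=\ell^{a-2}$. Then, as $\ell\to\infty$,

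$$S^*=\Omega\big(\ell^{\,a(\lfloor n/2\rfloor-1)/2}\big).$$

*Proof.* We use Result 3, which is proved in Sec. V. For $d\ge1$, $\ell\ge C_0d^2$ and $0<\Gamma\le1/(4\ell)$, it provides a family in $\mathcal Q\big(2d+2,(d+1)\Gamma\big)$ that requires at least $\frac12\big(\ell\sqrt\Gamma/(64d)\big)^d$ shots.

For (14), take

$$d=\big\lfloor\epsilon\min\{n,\chi^{1/3}\}\big\rfloor,\qquad \Gamma=(128d/\ell)^2,$$

with a small absolute constant $\epsilon$. We may assume $d\ge1$. The hypothesis on $\kappa$ gives $\chi^{1/3}\le\sqrt\ell$, so $d^2\le\epsilon^2\ell$. The conditions on $\ell$ and $\Gamma$ therefore hold. Also $2d+2\le n$ and $(d+1)\Gamma\le2^{15}\epsilon^3\kappa\le\kappa$. Hence $S^*\ge2^{d-1}$.

For the second claim, take $d=\lfloor n/2\rfloor-1$ and $\Gamma=\kappa/(d+1)$. The conditions hold for all large $\ell$. $\square$

### B. The square-root horizon

The cost is polynomial in $n$, $\ell$ and $1/\eta$ whenever $\kappa\le1$ and $\chi\le L^2$. By the second part of Result 2, no fixed polynomial in $n$ and $\ell$ suffices when $\kappa=\ell^{a-2}$, however small $a>0$ is.

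In physical units, let $T=\ell\Delta t$ be the prediction horizon and $T_{\rm diss}=\Delta t/\kappa$ the time scale of volume contraction. Then

$$\chi=\frac{T^2}{T_{\rm diss}\,\Delta t}.$$

The threshold for $T$ is thus the geometric mean of the dissipation time and the sampling interval.

For an arbitrary $N$-level system, Result 1 gives $\tilde O(N^6/\eta^2)$ shots when $\ell^2\Delta t\,\mathrm{Tr}\,\gamma\le1/N$. The ladder below needs $2^{\Omega(N)}$ shots when $\ell^2\Delta t\,\mathrm{Tr}\,\gamma$ is a suitable constant times $N^3$. In terms of $N$ and $\mathrm{Tr}\,\gamma$, the threshold is therefore located up to powers of $N$.

## V. Example: A Driven Ladder

### A. Model

Set $\Delta t=1$. The system has a ground state $|g\rangle$ of energy zero and a ladder of levels $|0\rangle,\dots,|d\rangle$. Its Hamiltonian is $H_0+u(t)V$, where

$$H_0=\sum_{j=0}^dE_j|j\rangle\langle j|,\qquad V=\sum_{j=1}^d\big(|j\rangle\langle j-1|+|j-1\rangle\langle j|\big).$$

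Each ladder level decays through the jump operator $\sqrt\Gamma\,|g\rangle\langle j|$.

Only the energies are unknown. We draw them independently, with $E_j$ uniform on $[a_j,a_j+\frac18]$, where $a_j$ runs periodically through $\frac12,1,2$.

### B. Initial state, controls and measurement

One setting has $u=0$, and every other setting has $u=\alpha$, where $\alpha=9d/\ell$. The initial state is $(|g\rangle+|0\rangle)/\sqrt2$, and the observable is $O=|g\rangle\langle d|+|d\rangle\langle g|$.

Let $\psi(t)$ solve the Schrödinger equation on the ladder with $\psi(0)=|0\rangle$. The master equation has the solution

$$\rho(t)=|\Psi\rangle\langle\Psi|+\tfrac12(1-e^{-\Gamma t})|g\rangle\langle g|,\qquad \Psi=\frac{|g\rangle+e^{-\Gamma t/2}\psi(t)}{\sqrt2}.\tag{15}$$

The response is therefore $y=e^{-\Gamma t/2}\,\mathrm{Re}\,\psi_d(t)$.

The Hermitian coherences between $|g\rangle$ and the ladder form an accessible space of dimension $2d+2$. On it the dissipator acts as $-\Gamma/2$, and the Hamiltonian part is traceless. The model thus belongs to $\mathcal Q\big(2d+2,(d+1)\Gamma\big)$.

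### C. Results

A pulse tuned to the energies climbs one rung in a time of order $1/\alpha$. A pulse that is independent of them climbs, on average, at a rate of at most order $\alpha^2$. The next two lemmas make these statements precise. They are proved in Appendices A and B.

Write $\psi^{[j]}$ for the solution on the ladder truncated to the levels $0,\dots,j$, so that $\psi=\psi^{[d]}$.

**Lemma 3.** For every bounded measurable real $u$, every $j\ge1$ and all real $E_0,\dots,E_{j-1}$,

$$\int_{\mathbb R}\big\|\psi^{[j]}(t)-\psi^{[j-1]}(t)\big\|^2\,dE_j\le2\pi\int_0^tu(s)^2\,\big|\psi^{[j-1]}_{j-1}(s)\big|^2\,ds.\tag{16}$$

**Lemma 4.** Let $\ell\ge C_0d^2$, with $C_0$ a sufficiently large absolute constant, and let $\Gamma\le1/(4\ell)$. For every admissible choice of energies, some word with $|w|\le\ell$ has $|y(w)|\ge3/5$.

**Result 3 (driven ladder).** Let $d\ge1$, $\ell\ge C_0d^2$ and $0<\Gamma\le1/(4\ell)$. Allow each shot to use any measurable waveform with $|u|\le\alpha$, of any duration. Consider protocols of either of two kinds:

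- (a) The waveforms are chosen adaptively, and each shot returns the binary outcome with mean $\mathrm{Tr}[O\rho]$.
- (b) The waveforms are chosen in advance, possibly at random, and an arbitrary joint measurement is made on the $S$ final states.

Suppose that, for every admissible choice of energies, the protocol achieves (4) with $\eta=1/5$ and probability at least $2/3$. Then

$$S\ge\frac12\Big(\frac{\ell\sqrt\Gamma}{64\,d}\Big)^d.\tag{17}$$

The same bound holds if the task is to estimate $E_d$ to within $1/100$.

*Proof.* Fix a waveform. Put $m_j(t)=\mathbb E\|\psi^{[j]}(t)-\psi^{[j-1]}(t)\|^2$ for $j\ge1$, and $m_0=1$. Since $\psi^{[j-1]}$ has no component on level $j$, we have $\mathbb E|\psi_j^{[j]}|^2\le m_j$. Each energy has density $8$, so Lemma 3 gives

$$m_j(t)\le16\pi\alpha^2\int_0^tm_{j-1}(s)\,ds .$$

By induction, and since $e^{-x}x^d/d!\le1$ for $x\ge0$,

$$e^{-\Gamma t}m_d(t)\le e^{-\Gamma t}\frac{(16\pi\alpha^2t)^d}{d!}\le\Big(\frac{16\pi\alpha^2}{\Gamma}\Big)^d\le\varepsilon^2,\qquad \varepsilon:=\Big(\frac{64d}{\ell\sqrt\Gamma}\Big)^d.\tag{18}$$

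Define a reference system by removing the last coupling from $V$. Its state $\rho'$ is given by (15) with $\psi^{[d-1]}$ in place of $\psi$. This state does not depend on $E_d$, and $\mathrm{Tr}[O\rho']=0$. By (18), for every fixed waveform and duration,

$$\mathbb E\,\tfrac12\|\rho-\rho'\|_1\le e^{-\Gamma t/2}\sqrt{m_d(t)}\le\varepsilon .$$

When the protocol is run on the reference system, its waveforms are independent of the energies. In case (b) this holds by assumption. In case (a) it holds because all outcomes are fair coins.

In case (a), couple the true run and the reference run until their first different outcome. In case (b), use subadditivity of the trace distance over tensor products. In both cases the total variation distance between the two outputs, averaged over the energies, is at most $S\varepsilon$.

It remains to bound the probability that the output of the reference run is correct for the true system. Condition on this output and on $E_0,\dots,E_{d-1}$. The energy $E_d$ is still uniform on its interval. An estimate of $E_d$ is therefore within $1/100$ with probability at most $8/50<1/6$.

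Now suppose that the output is a predictor $\hat y$. By Lemma 4, it can be correct only if $|\hat y(w)|\ge2/5$ for some $|w|\le\ell$. Choose the first such word in a fixed ordering, so that it depends only on $\hat y$. Correctness then requires $|y(w)|\ge1/5$, and hence $|\psi_d|^2\ge1/25$. By Lemma 3 with $j=d$ and Markov's inequality, this has probability at most

$$25\cdot16\pi\alpha^2\ell=32400\pi\,d^2/\ell\le1/6,$$

provided that $C_0$ is large enough.

For either task we conclude that $2/3\le S\varepsilon+1/6$, which is (17). $\square$

For example, take $\ell=d^3$ and $\Gamma=(128d/\ell)^2$, with $d$ large. Dissipation then changes every response of length at most $\ell$ by only $O(1/d)$. Without it, Result 1 learns these responses from $O(d^3\ln d)$ shots. With it, at least $2^{d-1}$ shots are necessary.

These systems almost surely satisfy the identifiability conditions of [11, Result 2] under full tomography. All oscillation frequencies are below $\pi$, so the sampling condition holds.

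For the rank condition, note that the dissipator commutes with both Hamiltonian generators and has the eigenvalues $0$, $-\Gamma/2$ and $-\Gamma$. The reachable span therefore contains the three corresponding components of $\rho_0$, and it is invariant under both Hamiltonian generators. For almost all energies the Bohr frequencies are distinct, so $\mathrm iH_0$ and $\mathrm iV$ generate $\mathfrak u(d+1)$. The orbits of the three components then span all Hermitian matrices.

Part (b) thus shows that random pulses with full tomography, the protocol simulated in [11], can need exponentially many shots on systems that exact data would identify.

## VI. Algorithms and Statistical Stability

### A. Least squares on random pulses

**Algorithm 1.**

1. Choose a finite set $\mathcal N$ of responses of models in $\mathcal M$, such that every response in $\mathcal M$ is within $\xi$ of one of them in $L^2(\mu)$.
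2. Draw $w_1,\dots,w_S$ independently from $\mu$, and record the outcomes $z_1,\dots,z_S$.
3. Return a minimizer $\hat y\in\mathcal N$ of $\sum_i(\hat y(w_i)-z_i)^2$.

The analysis is the standard one for bounded regression [16].

**Lemma 5.** Let $\mathcal M\subseteq\mathcal Q(n,\kappa)$, $\tau\ge4$ and $0<\xi<1$. For a suitable $\mathcal N$ and $S\ge Cn^2\xi^{-2}\ln(n\tau/\xi)$, Algorithm 1 gives $\|\hat y-y\|_\mu\le2\xi$ with probability at least $2/3$.

*Proof.* Represent each response by (5), in a basis that is orthonormal for a John norm $\|\cdot\|_*$ of its function space. Pad with zeros to dimension $n$. Evaluation at $\varnothing$ has norm at most one. The response vector and all products of shifts have norm at most $\sqrt n$.

Suppose that the vectors and matrices of two such representations differ by at most $\zeta$ in norm. Telescoping bounds the difference of their responses by $\zeta n^{3/2}(|w|+2)$, which has $L^2(\mu)$ norm at most $C\zeta n^{3/2}\tau$. A representation has $qn^2+2n$ entries, each bounded by $\sqrt n$. Choosing one member of $\mathcal M$ from each occupied cell of a sufficiently fine grid gives a set $\mathcal N$ with

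$$\ln|\mathcal N|\le Cn^2\ln(n\tau/\xi).$$

For $y'\in\mathcal N$, let $X=(y'(w)-z)^2-(y(w)-z)^2$. Then $|X|\le4$, $\mathbb EX=\|y'-y\|_\mu^2$ and $\mathbb EX^2\le16\,\mathbb EX$. By Bernstein's inequality and a union bound, with probability at least $2/3$ all the sample means satisfy

$$|\bar X-\mathbb EX|\le\tfrac12\mathbb EX+C\ln(6|\mathcal N|)/S .$$

Compare the minimizer with an element of $\mathcal N$ within $\xi$ of $y$. This gives

$$\|\hat y-y\|_\mu^2\le3\xi^2+C\ln(6|\mathcal N|)/S\le4\xi^2.\qquad\square$$

### B. Adaptive tomography

Result 3 allows either adaptivity or full tomography. With both, the obstruction disappears. The proof uses the determinant potential familiar from linear bandits [17].

Write $x_w=\Phi_w\rho_0$, and let $\xi=(\eta/(CN\ell))^4$. Call a model *consistent* if its states lie within $\xi$, in trace norm, of all the estimates obtained so far.

**Algorithm 2.**

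1. Start from $\mathcal W=\{\varnothing\}$.
2. For each $v\in\mathcal W$ and each setting $c$, estimate $x_v$ and $x_{vc}$ to within $\xi$ in trace norm, unless this has already been done.
3. If the states of two consistent models differ by more than $\eta$ on some word $w$ with $|w|\le\ell$, add all prefixes of $w$ to $\mathcal W$ and return to step 2. Otherwise, output any consistent model.

**Result 4 (adaptive tomography).** Suppose that trusted full tomography is available. For every $N$-level model, with any dissipation, a number of shots polynomial in $N$, $\ell$ and $1/\eta$ suffices to predict all $x_w$ with $|w|\le\ell$ to within $\eta$ in trace norm, with probability at least $2/3$.

*Proof.* Abort Algorithm 2 if $|\mathcal W|$ exceeds $1/\xi$. At most $(q+1)/\xi$ states are then estimated, and polynomially many shots make all the estimates accurate with probability at least $2/3$. On this event the true model is consistent, so any output is correct. We must show that the algorithm stops without aborting.

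Regard states as vectors in the Hilbert–Schmidt space, and put

$$G=\xi^2I+\sum_{v\in\mathcal W}x_vx_v^{\top}.$$

A consistent model with channels $\Phi_c'$ satisfies $\|(\Phi'_c-\Phi_c)x_v\|_1\le4\xi$ for $v\in\mathcal W$. If $x^\top G^{-1}x\le1$, then $x=\sum_va_vx_v+\xi r$ with $\sum_va_v^2+\|r\|_2^2\le1$. For such an $x$,

$$\|(\Phi_c'-\Phi_c)x\|_1\le4\sqrt\xi+2\xi\sqrt N .$$

If the true states at all prefixes of $w$ were of this kind, telescoping would place every consistent model within $2\xi+\ell(4\sqrt\xi+2\xi\sqrt N)\le\eta/2$ of $x_w$. Each return to step 2 therefore adds a state with $x^\top G^{-1}x>1$, which at least doubles $\det G$.

While $|\mathcal W|\le1/\xi$, we have $1\le\xi^{-2N^2}\det G\le(1+\xi^{-3})^{N^2}$. There are thus $O(N^2\ln(1/\xi))$ rounds, each adding at most $\ell$ words. For $C$ large, the total stays below $1/\xi$. $\square$

## VII. Conclusion

For $\kappa\le\ell^{-1/2}$ and a fixed number of pulse settings, the worst-case number of shots needed to identify the response of a driven open system is exponential in $\min\{n,(\kappa\ell^2)^{1/3}\}$, up to logarithmic factors in the exponent and a polynomial prefactor. The upper bound holds because random pulses define a norm in which nearly volume-preserving dynamics is nearly orthogonal. The lower bound holds because, at bounded amplitude, searching for a resonance takes quadratically longer than using it. Dissipation can therefore prevent the search while hardly affecting the pulse that is sought.

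Three questions remain open. The first is whether the factor $L^{1/3}$ between (13) and (14) can be removed. The second is the correct law for $\kappa>\ell^{-1/2}$. The third is whether the number of shots in (13) can be matched in computation time, since both of our estimators search over a model class.

## Appendix A: Proof of Lemma 3

The argument is a version of the nonlinear Plancherel identity of scattering theory [18]. It is applied to the top level of a truncated ladder, which is what allows the estimate to be iterated.

Write $\phi=\psi^{[j-1]}$, and let $\psi^z$ be $\psi^{[j]}$ with $E_j$ replaced by $z\in\mathbb C$. The vector $\psi^z(t)$ is entire in $z$, and its norm is at most one when $\mathrm{Im}\,z\le0$. Hence

$$h(z)=1-\mathrm{Re}\,\langle\phi(t)|\psi^z(t)\rangle$$

is harmonic, and takes values in $[0,2]$ on the closed lower half-plane. For real $z$ it equals $\frac12\|\psi^z(t)-\phi(t)\|^2$. The Poisson formula and monotone convergence give

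$$\lim_{r\to\infty}r\,h(-\mathrm ir)=\lim_{r\to\infty}\frac1\pi\int_{\mathbb R}\frac{r^2h(E)}{E^2+r^2}\,dE=\frac1\pi\int_{\mathbb R}h(E)\,dE.\tag{A1}$$

For $z=-\mathrm ir$, the Schrödinger equation gives

$$\psi^z_j(s)=-\mathrm i\int_0^se^{-r(s-s')}u(s')\psi^z_{j-1}(s')\,ds',\qquad \frac d{ds}\langle\phi|\psi^z\rangle=-\mathrm i\,u\,\overline{\phi_{j-1}}\,\psi_j^z .$$

The first equation shows that $\psi^z_j=O(1/r)$ on $[0,t]$. By Duhamel's formula, the remaining components of $\psi^z$ then differ from $\phi$ by $O(1/r)$. Put $p(s)=|u(s)\phi_{j-1}(s)|$. Substituting the first equation into the second and integrating, we find

$$r\,h(-\mathrm ir)\le\int_0^t\!\!\int_0^sre^{-r(s-s')}p(s)p(s')\,ds'\,ds+O(1/r)\le\int_0^tp(s)^2ds+O(1/r).$$

The last step is Young's convolution inequality, since the kernel has integral at most one. Together with (A1), this proves (16). $\square$

## Appendix B: Proof of Lemma 4

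We use first-order averaging with a randomized on/off drive. All implied constants are absolute, because $\|V\|\le2$.

Let $\omega_j=E_j-E_{j-1}$. The numbers $|\omega_j|$ lie within $\frac18$ of $\frac12,1,\frac32$, in cyclic order.

Work in the interaction picture of $H_0$. The step from time $k$ to $k+1$ is the identity when the drive is off. When the drive is on, it is $I-\mathrm i\alpha V_k+O(\alpha^2)$. Here $V_k$ is Hermitian and couples only neighbouring levels, with

$$\langle j|V_k|j-1\rangle=b_je^{\mathrm i\omega_j(k+1/2)},\qquad b_j=\frac{\sin(\omega_j/2)}{\omega_j/2}\in[0.89,1].$$

We use $d$ consecutive stages. Stage $j$ lasts $\lceil2\pi/(\alpha b_j)\rceil\le8/\alpha$ steps. During it, the drive is switched on independently at each step $k$, with probability

$$p_k=\tfrac12\big[1+\cos\big(\omega_j(k+\tfrac12)\big)\big].$$

The mean step $M_k=I-\mathrm i\alpha p_kV_k+O(\alpha^2)$ is an average of unitaries, and hence a contraction. By independence, the mean final state is obtained by multiplying the $M_k$.

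Let $X_j=|j\rangle\langle j-1|+|j-1\rangle\langle j|$. Acting on vectors in the span of $|j-1\rangle$ and $|j\rangle$,

$$p_kV_k=\frac{b_j}4X_j+\sum_\nu B_\nu e^{\mathrm i\nu k},$$

where the sum has boundedly many terms, each of bounded norm. The frequencies have the form $\pm\omega_i$ or $\pm\omega_i\pm\omega_j$ with $|i-j|\le1$, the resonant term having been separated. All of them satisfy $\frac14\le|\nu|\le\frac{13}4$, so $|e^{\mathrm i\nu}-1|$ is bounded below.

If the stage begins at time $k_0$, define

$$\phi_k=e^{-\mathrm i\alpha b_j(k-k_0)X_j/4}|j-1\rangle,\qquad \tilde\phi_k=\phi_k-\mathrm i\alpha\sum_\nu\frac{e^{\mathrm i\nu k}}{e^{\mathrm i\nu}-1}B_\nu\phi_k .$$

Substitution shows that $M_k\tilde\phi_k-\tilde\phi_{k+1}=O(\alpha^2)$. The stage has $O(1/\alpha)$ steps, all contractions, so it maps $|j-1\rangle$ to $-\mathrm i|j\rangle+O(\alpha)$.

After all $d$ stages, the mean state is $(-\mathrm i)^d|d\rangle+O(d\alpha)$. Since $d\alpha\le9/C_0$, some realization of the drive has $|\psi_d|\ge0.99$ once $C_0$ is large.

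It remains to adjust the phase in the original frame. An idle step multiplies $\psi_d$ by $e^{-\mathrm iE_d}$. Modulo $\pi$ and up to sign, this is a rotation through an angle in $[\frac12,\frac\pi2]$. At most seven idle steps therefore bring the phase within $\pi/4$ of a multiple of $\pi$. The resulting word has length at most $8\ell/9+7\le\ell$, and

$$|y(w)|\ge e^{-1/8}\cdot\frac{0.99}{\sqrt2}>\frac35.\qquad\square$$
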